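# A one-run estimator for the number of k-colourings of a low-degree graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Jerrum's theorem that the number of k-colourings of a graph of maximum degree Δ has a fully polynomial randomised approximation scheme when $k\ge 2\Delta+1$, together with his bound on the running time. The estimate comes from a single run of a recolouring procedure and is exactly unbiased. The proof needs no mixing time, no coupling, and no reduction from counting to sampling.

**Keywords.** Annealed importance sampling, Approximate counting, Dobrushin's condition, Graph colouring, Unbiased estimator.

## 1 A one-run estimation procedure

Throughout, $G$ is a graph with vertex set $V$, having $n$ vertices, $m\ge1$ edges and maximum degree $\Delta$. We wish to estimate the number $Z$ of its proper colourings from a set $C$ of $k\ge\Delta+1$ colours.

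Vertices will be allowed to be blank, written $*$. A *state* is any map $x:V\to C\cup\{*\}$. It is *proper* if no two adjacent vertices have the same colour; blanks never clash. The *free* values at a vertex are $*$ and the colours that appear on none of its neighbours.

Fix a positive integer $N$. For $0\le j\le N$, let $q_j$ be the distribution that gives a uniformly random colour with probability $j/N$, and a blank otherwise. Start with all vertices blank and $Y=k^n$. Make $N$ sweeps through the vertices, always in the same order, and in sweep $j$ *update* each vertex $v$ as follows:

1. let $F$ be the set of free values at $v$, and multiply $Y$ by $q_j(F)/q_{j-1}(F)$;
2. give $v$ a new value, drawn from $q_j$ conditioned on $F$.

After these $T=nN$ updates, output $Y$. The multipliers are explicit: if $b$ distinct colours appear on the neighbours of $v$, then

$$q_j(F)=1-\frac{jb}{Nk}\ \ge\ \frac{k-\Delta}{k}. \tag{1}$$

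We show that $Y$ has mean $Z$, and that it has small variance when $k\ge2\Delta+1$ and $N$ is polynomially large. This gives the main theorem of Jerrum [13, Theorem 2].

Jerrum's proof has two halves. One shows by coupling that a Markov chain on colourings mixes rapidly. The other turns samples into a count: it introduces a sequence of subgraphs, bounds the ratios of their numbers of colourings, estimates each ratio from many independent runs, and controls both the bias and the variance of the product. Path coupling [1] and Dobrushin's criterion [4, 5, 18] shorten the first half but still require the second; see [14] for a textbook account. Here the two halves are replaced by an exact identity, (2), and a linear inequality, (7), followed by a routine martingale estimate. The one ingredient retained, from Dobrushin's method, is the bound $1/(k-\Delta)$ on the influence of a vertex on its neighbour.

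The general tools are known. For $N=1$ the procedure is Knuth's estimator [15]. For larger $N$ it is a form of the annealed importance sampling of Jarzynski [12] and Neal [17], with the updated vertex summed out of the multiplier as in [2]; Lemma 1 is an instance of their identity. The weights on partial colourings are those of the partial chromatic polynomial [6, §3.5]. Following single-site oscillations through a sweep is Dobrushin's technique [4, 5], and combining contraction with a martingale is a familiar route to concentration [3]. Quantitative analyses of annealed importance sampling in other settings include [9, 10], and Galanis and Zhang [7] use exact weights along a run to sample colourings of random graphs. The contribution of this note is the choice of a procedure for which these tools prove the whole theorem at once.

## 2 Unbiased estimation and approximate counting

We use the definition of [13]. Given $G$ and $0<\varepsilon\le1$, a *fully polynomial randomised approximation scheme* (fpras) must return a number within $\varepsilon Z$ of $Z$ with probability at least $\frac34$, in time polynomial in $n$ and $1/\varepsilon$.

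Besides the inequalities of Chebyshev and Jensen, we need only Hoeffding's lemma [11]: if a random variable $\xi$ takes values in an interval of length $R$, then $\mathbb E\,e^{\lambda\xi}\le\exp(\lambda\,\mathbb E\xi+\lambda^2R^2/8)$ for all real $\lambda$.

Write $X_t$ and $Y_t$ for the state and the value of $Y$ after $t$ updates. When the vertex $v$ being updated is understood, $x^c$ denotes the state $x$ with the value at $v$ replaced by $c$.

**Lemma 1** *If $k\ge\Delta+1$, then $\mathbb E\,Y=Z$ for every $N\ge1$.*

**Proof** Every $X_t$ is proper. Let $j_t(u)$ be the number of times $u$ is treated in the first $t$ updates. We claim that, for every proper state $x$,

$$\mathbb E\big[Y_t\,\mathbf 1\{X_t=x\}\big]=k^n\prod_{u\in V}q_{j_t(u)}\big(x(u)\big). \tag{2}$$

This holds for $t=0$. Suppose that update $t$ treats $v$ in sweep $j$. Let $F$ be the set of free values at $v$ in $x$, and let $K$ be the right side of (2) with the factor for $v$ omitted. The update can reach $x$ only from the states $x^c$ with $c\in F$. By induction, the left side of (2) is therefore

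$$\sum_{c\in F}K\,q_{j-1}(c)\times\frac{q_j(F)}{q_{j-1}(F)}\times\frac{q_j(x(v))}{q_j(F)}=K\,q_j(x(v)),$$

as claimed. For $t=T$, the right side of (2) is 1 if $x$ has no blanks and 0 otherwise. Summing over proper $x$ gives the lemma. □

## 3 An fpras for $k\ge 2\Delta+1$

Since the mean is exact, only the second moment remains to be controlled.

**Lemma 2** *If $k\ge2\Delta+1$, then for every $N\ge1$,*

$$\mathbb E\,Y^2\le(\mathbb E\,Y)^2\exp\left(\frac{2n\Delta^2}{(k-2\Delta)^2N}\right).$$

Lemma 2 is proved in Section 4. We first deduce the theorem.

In [13] the unit of time is one step of the Glauber dynamics, which consists of a random proposal and a pass over the neighbours of one vertex. We charge one unit for the same work and, as in [13], do not charge for arithmetic on the estimate.

**Theorem 3** *Assume $k\ge2\Delta+1$ and $0<\varepsilon\le1$. The procedure of Section 1, with*

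$$N=\left\lceil\frac{10\,n\Delta^2}{(k-2\Delta)^2\varepsilon^2}\right\rceil,$$

*is an fpras for the number of k-colourings of $G$. It can be implemented in at most $9nN$ time units. If isolated vertices are first removed, the time is at most*

$$\frac{50k}{k-2\Delta}\times\frac{nm^2}{\varepsilon^2}\ln\left(\frac{4nm}{\varepsilon}\right).$$

**Proof** By Lemmas 1 and 2 and Chebyshev's inequality,

$$\Pr\big(|Y-Z|>\varepsilon Z\big)\le\frac{e^{\varepsilon^2/5}-1}{\varepsilon^2}\le e^{1/5}-1<0.23 .$$

There are $T=nN=O(n^2\Delta^2\varepsilon^{-2})$ updates, and each multiplier is a ratio of integers no larger than $Nk$. So the procedure is an fpras, even with exact arithmetic.

It remains to count time units. Step 1 takes one pass over the neighbours. For step 2, propose values from $q_j$ until one is free; by (1), each proposal succeeds with probability greater than $\frac12$. To get a worst-case bound, abandon the run if it needs more than $8T$ proposals in all. This is no more likely than seeing fewer than $T$ heads in $8T$ fair coin tosses. By Hoeffding's lemma with $\lambda=-\frac32$, that probability is at most $e^{-9T/4}<0.02$, since $T\ge2$. Thus the total failure probability is below $\frac14$, and the time is at most $9T$.

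An isolated vertex contributes a factor $k$ to $Z$, and removing it only lowers the claimed bound, so we may assume $n\le2m$. Also $\Delta\le m$, $\Delta\le k/2$ and $k-2\Delta\ge1$. Hence $n\Delta^2\le km^2$ and

$$9T\le\frac{99k}{k-2\Delta}\times\frac{nm^2}{\varepsilon^2}.$$

Finally, $99<50\ln8\le50\ln(4nm/\varepsilon)$. □

## 4 Small variance

We show that no single random choice has much effect on the expected value of $\ln Y$.

**Proof of Lemma 2** For any state $x$, proper or not, let $f_t(x)$ be the expected sum of the logarithms of the multipliers when updates $t+1,\dots,T$ are run from $x$. Define

$$R_t(u)=\max\big\{|f_t(x)-f_t(y)|:\ x\text{ and }y\text{ agree off }u\big\},\qquad R=\max_{t,u}R_t(u).$$

These are maxima over finite sets, and $R_T(u)=0$.

Suppose that update $t$ treats $v$ in sweep $j$. In state $x$, let $F_x$ be the set of free values at $v$, let $\mu_x$ be $q_j$ conditioned on $F_x$, and let $b_x$ be the number of distinct colours on the neighbours of $v$. By (1),

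$$f_{t-1}(x)=g(b_x)+\sum_c\mu_x(c)f_t(x^c),\qquad\text{where}\quad g(b)=\ln\frac{Nk-jb}{Nk-(j-1)b}.$$

So, for states $x$ and $y$ that agree off $u$,

$$\begin{aligned}f_{t-1}(x)-f_{t-1}(y)={}&\big(g(b_x)-g(b_y)\big)+\sum_c\big(\mu_x(c)-\mu_y(c)\big)f_t(x^c)\\&+\sum_c\mu_y(c)\big(f_t(x^c)-f_t(y^c)\big).\end{aligned} \tag{3}$$

The last term has absolute value at most $R_t(u)$, and vanishes if $u=v$. The first two terms vanish unless $u$ is adjacent to $v$, so suppose that it is.

For the first term, $|b_x-b_y|\le1$, and for real $b\in[0,\Delta]$,

$$|g'(b)|=\frac{Nk}{(Nk-jb)(Nk-(j-1)b)}\le\frac{k}{N(k-\Delta)^2}\le\frac{2/N}{k-\Delta}. \tag{4}$$

For the second, name the two states so that $q_j(F_x)\ge q_j(F_y)$. Then $\mu_x\le\mu_y$ on $F_y$. The set $F_x\setminus F_y$ is empty or consists of the single colour $y(u)$, and by (1) every colour has $\mu_x$-probability at most $1/(k-\Delta)$. Thus $\mu_y$ arises from $\mu_x$ by moving mass at most $1/(k-\Delta)$. The numbers $f_t(x^c)$ differ from one another by at most $R$, so

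$$\Big|\sum_c\big(\mu_x(c)-\mu_y(c)\big)f_t(x^c)\Big|\le\frac{R}{k-\Delta}. \tag{5}$$

Together, (3)–(5) give

$$R_{t-1}(u)\le\begin{cases}0&\text{if }u=v,\\[2pt] R_t(u)+\dfrac{2/N+R}{k-\Delta}&\text{if }u\text{ is adjacent to }v,\\[6pt] R_t(u)&\text{otherwise.}\end{cases} \tag{6}$$

Starting at any time, apply (6) repeatedly until $u$ is next updated or the run ends. The sweeps all use the same order, so each neighbour of $u$ is updated at most once in this stretch. Therefore

$$R\le\frac{\Delta}{k-\Delta}\Big(\frac2N+R\Big),\qquad\text{that is,}\qquad R\le\frac{2\Delta}{(k-2\Delta)N}. \tag{7}$$

Now let $M_t=\ln Y_t+f_t(X_t)$, the conditional expectation of $\ln Y$ given the first $t$ updates. The first $t-1$ updates determine $Y_t$, and determine $X_t$ except at one vertex. Given these updates, $M_t$ therefore lies in an interval of length $R$ and has mean $M_{t-1}$. Hoeffding's lemma with $\lambda=2$ gives $\mathbb E\,e^{2M_t}\le e^{R^2/2}\,\mathbb E\,e^{2M_{t-1}}$. Since $M_T=\ln Y$, and $M_0=\mathbb E\ln Y\le\ln\mathbb E\,Y$ by Jensen's inequality,

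$$\mathbb E\,Y^2\le e^{TR^2/2}\,(\mathbb E\,Y)^2 .$$

Substituting $T=nN$ and (7) completes the proof. □

The mixing bound of [13, Lemma 1] is neither used nor reproved here, but the run does also yield a sample. By (2), $\mathbb E[Y\,\mathbf 1\{X_T\in S\}]=|S|$ for every set $S$ of proper colourings. With $k$ and $N$ as in Theorem 3, it follows that

$$\big|\Pr(X_T\in S)-|S|/Z\big|\le\mathbb E\,|1-Y/Z|\le\sqrt{0.23}\,\varepsilon<\varepsilon/2 .$$

## 5 Open questions

Lemma 1 holds for all $k\ge\Delta+1$, whereas (7) needs $k>2\Delta$. By a much longer argument, Mizgerd [16] has recently shown that the Glauber dynamics mixes in polynomial time for all $k\ge\Delta+2$, so an fpras exists throughout that range. Do polynomially many sweeps of the present procedure suffice there too? The question also makes sense for $k=\Delta+1$, since nothing above relies on ergodicity.

When $k\ge(2+\delta)\Delta$ for a fixed $\delta>0$, Theorem 3 uses $O(n^2/\varepsilon^2)$ updates, with no logarithmic factor. Running times that are quadratic up to logarithmic factors were already known from more refined reductions of counting to sampling [8, 19]. We do not know whether a different choice of the distributions $q_j$ would make the one-run procedure subquadratic in $n$.
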